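# Optimal Estimation of Spectral Functionals of a Covariance Matrix with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a spectral functional $d^{-1}\operatorname{tr}f(\mathbf\Sigma)$ of a well-conditioned covariance matrix can be estimated from $n\le d$ Gaussian samples. For every continuous $f$ and every ratio $d/n\ge1$, we show that the minimax risk equals the value of an explicit one-dimensional approximation problem, up to a power of $\log n$. The upper bound is attained in polynomial time by a resolvent estimator, and the lower bound holds for all estimators. When $d$ is proportional to $n$, this gives the exact exponent of the risk: a polynomial rate is possible if and only if $f$ is analytic, and the rate $d^{-1+o(1)}$ is possible if and only if $f$ extends to a disc of radius $\sqrt{d/n}$. As an application, we settle the rate of estimation of the log-determinant, and hence of the Gaussian entropy, when $d>n$. Its exponent is a ratio of two elliptic integrals. We also locate the regularization level below which the effective dimension of ridge regression can no longer be estimated at the parametric rate.

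## 1. Introduction

Many quantities used in machine learning depend on the data only through the eigenvalues of its covariance matrix $\mathbf\Sigma\in\mathbb R^{d\times d}$. The entropy of a Gaussian model is given by $\log\det\mathbf\Sigma$, its Fréchet distance to a white Gaussian involves $\operatorname{tr}\mathbf\Sigma^{1/2}$, and the complexity of ridge regression is measured by the effective dimension $\operatorname{tr}\mathbf\Sigma(\mathbf\Sigma+\lambda\mathbf I)^{-1}$. All have the form $\operatorname{tr}f(\mathbf\Sigma)$, and they often have to be evaluated from a sample whose size $n$ is smaller than $d$.

Substituting the sample covariance for $\mathbf\Sigma$ is then inconsistent. Random matrix theory corrects the bias by writing $\operatorname{tr}f(\mathbf\Sigma)$ as a contour integral of an observable resolvent (Mestre, 2008). The correction requires $f$ to be analytic inside the contour. When $d>n$ the contour encloses the origin, so the logarithm, the square root and the inverse are all excluded (Couillet et al., 2019; Tiomoko and Couillet, 2019).

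Two questions have therefore remained open. First, the optimal rate for these functionals is unknown when $d>n$, even for the log-determinant, whose estimation for $d<n$ is well understood (Cai et al., 2015). Second, it is not known whether analyticity is needed by every estimator or only by those built on contour integrals.

We answer both questions for Gaussian data with a spectrum in a known interval. Our contributions are the following: 1) we characterize the minimax risk of every continuous spectral functional, for all $d\ge n$, up to a power of $\log n$; 2) we deduce the exact exponent of the risk in the proportional regime, and compute it for the entropy, the effective dimension and related quantities. For example, if the condition number is at most 2 and $d=2n$, the optimal error for $d^{-1}\log\det\mathbf\Sigma$ is about $d^{-0.78}$.

Section 2 discusses earlier work, and Section 3 defines the problem and the estimator. Section 4 states the results and their application, and Section 5 concludes. All proofs are in the appendices.

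## 2. Related Work

**Random Matrix Estimators.** Consistent estimation of the population spectrum when $d\asymp n$ was studied by El Karoui (2008), Mestre (2008) and Bai et al. (2010). Our moment estimators are of their type. The closest upper bound is due to Deitmar (2025), who obtains the rate $n^{-1+\varepsilon}$ for functions holomorphic on a sufficiently large domain. We identify the domain that is necessary and sufficient, and the optimal rate when $f$ is singular inside it. Tiomoko and Couillet (2019) proposed polynomial approximation to estimate covariance distances when $d>n$, without a minimax analysis.

**Functionals of a Covariance Matrix.** Cai et al. (2015) gave a rate-optimal estimator of the log-determinant when $d/n$ stays below one. Their lower bound is of order $(nd)^{-1/2}$ in our normalization, and we show that the true risk is polynomially larger once $d/n$ exceeds one. Kong and Valiant (2017) estimate the $k$-th spectral moment with an error bound containing a factor $k^{O(k)}$. For Gaussian data and suitably centered moments, we reduce this factor to a polynomial in $k$, which the exact exponent requires. Koltchinskii (2024) treats smooth trace functionals when the effective rank is small compared with $n$. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the cost of an unknown covariance for a different target, the explained variance in regression.

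**Approximation and Lower Bounds.** The duality between polynomial approximation and pairs of priors underlies many minimax results (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016; Polyanskiy and Wu, 2019). Two obstacles arise here: the eigenvalues are not observed through independent channels, and the risk can be far below the $d^{-1/2}$ fluctuation of the functional under a product prior. We avoid both by replacing the eigenvalues one at a time and applying, at each step, a covariance inequality in the spirit of Brown and Low (1996). Each step needs only the second moment of the rank-one spiked model (Onatski et al., 2013; Perry et al., 2018). The role of harmonic measure in approximation by bounded analytic functions is classical (Walsh, 1960; see also Trefethen, 2020).

## 3. Framework

**Notations.** Matrices and vectors are written in bold. We fix $a\in(0,1)$, set $I=[a,1]$, and write $\|f\|_I$ for the supremum norm on $I$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. We write $E_k(f)$ for the distance in $\|\cdot\|_I$ from $f$ to the polynomials of degree at most $k$. Finally,
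$$\gamma=\frac dn,\qquad \ell=\frac{\log(2d)}{\log(2\gamma)} ,$$
so that $1\le\ell\le1+\log_2n$ whenever $d\ge n$.

**Estimation Setting.** We observe $\mathbf X\in\mathbb R^{n\times d}$, whose rows have covariance $\mathbf\Sigma$ with eigenvalues $t_1,\dots,t_d\in I$. For a continuous $f:I\to\mathbb R$, the minimax risk is
$$R_f=\inf_{\hat F}\ \sup_{\mathbf\Sigma}\ \Big\|\hat F(\mathbf X)-\frac1d\operatorname{tr}f(\mathbf\Sigma)\Big\|_2 .$$

**The Approximation Problem.** For a real polynomial $g(t)=\sum_{k\ge0}g_k(1-t)^k$, let
$$\|g\|_\rho=\Big(\sum_{k\ge1}g_k^2\rho^{2k}\Big)^{1/2}.$$
This is the root mean square of $g-g(1)$ on the complex circle $|t-1|=\rho$. We define
$$K_f(\rho,\tau)=\inf_g\ \Big\{\underbrace{\|f-g\|_I}_{\text{bias}}+\underbrace{\tau\|g\|_\rho}_{\text{noise}}\Big\}.\tag{1}$$

**The Estimator.** Let $\mathbf S=\mathbf X\mathbf X^\top/n$ be the $n\times n$ Gram matrix, and set
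$$\mathbf Q(z)=(z\mathbf I-\mathbf S)^{-1},\qquad \hat m(z)=\frac1n\operatorname{tr}\mathbf Q(z).$$
We estimate the moments $\mu_k=d^{-1}\sum_j(1-t_j)^k$, which are centered at the upper end of $I$. Write $(1-t)^k=1-kt+t^2h_k(t)$, and let $H_k$ be a primitive of the polynomial $h_k$. We define $\hat\mu_k$ as the projection onto $[0,1]$ of
$$1-\frac kd\operatorname{tr}\mathbf S-\frac1{2\pi i\gamma}\oint H_k\Big(\frac1{\hat m(z)}\Big)\,dz .\tag{2}$$
The contour winds once around the convex hull of the spectrum of $\mathbf S$. Since $\hat m$ has no zero outside this hull, the integral is a residue at infinity. The functional is estimated by
$$\hat F_g=g_0+\sum_{k\ge1}g_k\hat\mu_k$$
for a polynomial $g$ that nearly attains (1).

## 4. Theoretical Analysis and Its Application

### 4.1. Assumptions

**Assumption 4.1 (Distribution).** The rows of $\mathbf X$ are independent $\mathcal N(\mathbf 0,\mathbf\Sigma)$ vectors, and $a\mathbf I\preceq\mathbf\Sigma\preceq\mathbf I$.

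Any known positive interval reduces to $I$ by scaling. Nothing is assumed about the eigenvectors or about a limiting spectrum.

**Assumption 4.2 (Sample size).** We have $d\ge n\ge n_0$, where $n_0$ is a sufficiently large constant depending only on $a$.

### 4.2. Main Results

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, there is a constant $C$ depending only on $a$ such that, for every continuous $f:I\to\mathbb R$,*
$$\frac1{C\ell}\,K_f\Big(\sqrt\gamma,\frac1d\Big)\ \le\ R_f\ \le\ C\ell^{C}\,K_f\Big(\sqrt\gamma,\frac1d\Big).$$
*The upper bound is attained by Algorithm 1.*

The two sides differ by at most a power of $\log n$, and by a constant when $d\ge n^{1+\varepsilon}$. The radius $\sqrt\gamma$ is the threshold at which a single eigenvalue separates from a white background (Baik et al., 2005). The theorem shows that the whole complex disc of this radius governs estimation. It follows from the next two propositions.

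**Proposition 4.4 (On the estimation of moments).** *There is an absolute constant $C$ such that, for $0<\delta\le1/10$, $d\ge n\ge\delta^{-C}$ and all $k\ge1$,*
$$\|\hat\mu_k-\mu_k\|_2\le\delta^{-C}\,\frac{\big((1+4\delta)\sqrt\gamma\big)^k}{d}.$$
*Moreover, for every polynomial $g$, the risk of $\hat F_g$ is at most $\|f-g\|_I+\delta^{-C}d^{-1}\|g\|_{(1+5\delta)\sqrt\gamma}$.*

Taking $\delta=1/(10k)$ gives the error $(10k)^{O(1)}\gamma^{k/2}/d$ for all $k$ up to a power of $n$.

**Proposition 4.5 (Lower bound).** *For $0<\delta\le a/10$ and $d\ge n\ge\max(n_0,\delta^{-2})$,*
$$R_f\ge\frac\delta4\,K_f\Big((1-2\delta)\sqrt\gamma,\frac1d\Big).$$

We next evaluate the risk in the proportional regime. Fix $\gamma_0\ge1$ and consider the disc $|t-1|\le\sqrt{\gamma_0}$. Let $\omega$ be the continuous function on this disc that equals 0 on $I$, equals 1 on the boundary circle, and is harmonic in between. Define
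$$\omega_f=\sup\big\{s\in(0,1]:\ f\text{ extends holomorphically to }\{\omega<s\}\big\},$$
with $\omega_f=0$ if there is no such $s$.

**Theorem 4.6.** *Let $d=\lceil\gamma_0n\rceil$. For every nonconstant continuous $f$,*
$$\limsup_{n\to\infty}\frac{\log R_f}{\log d}=-\omega_f .$$
*In particular, $R_f=O(d^{-\varepsilon})$ for some $\varepsilon>0$ if and only if $f$ is analytic in a neighborhood of $I$. Also, $R_f=d^{-1+o(1)}$ if and only if $f$ extends holomorphically to the open disc $|t-1|<\sqrt{\gamma_0}$.*

For functions of finite smoothness the risk is itself logarithmic, and the following form is more informative.

**Corollary 4.7.** *Under Assumptions 4.1 and 4.2, with $C$ depending only on $a$,*
$$C^{-1}E_{\lceil C\ell\rceil}(f)\le R_f\le E_{\lfloor\ell/C\rfloor}(f)+C\|f\|_I\,d^{-1/2}.$$
*Thus $R_f\asymp\ell^{-\alpha}$ if $E_k(f)\asymp(k+1)^{-\alpha}$. If $f$ is not a polynomial and $n\to\infty$, then $R_f\to0$ if and only if $d=n^{1+o(1)}$.*

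### 4.3. Application to Entropy and Effective Dimension

With $b=1-a$ and $\lambda\ge0$, define
$$\theta(\lambda)=\frac{\Psi\big(\min\{1+\lambda,\sqrt{\gamma_0}\}\big)}{\Psi(\sqrt{\gamma_0})},\qquad \Psi(y)=\int_b^y\frac{du}{\sqrt{u(u-b)(\gamma_0-bu)}} .\tag{3}$$

**Corollary 4.8.** *Let $d=\lceil\gamma_0n\rceil$ and $f(t)=\varphi(t+\lambda)$, where $\varphi(x)$ is one of $\log x$, $x\log x$, $\sqrt x$ and $1/x$. There is a constant $C$ such that, for all large $n$,*
$$(\log d)^{-C}\,d^{-\theta(\lambda)}\le R_f\le(\log d)^{C}\,d^{-\theta(\lambda)}.$$

Up to logarithms, the optimal error for the entropy of $\mathcal N(\mathbf 0,\mathbf\Sigma)$ is therefore $d^{1-\theta(0)}$ nats. The same holds for its Kullback–Leibler divergence and its squared Fréchet distance to $\mathcal N(\mathbf 0,\mathbf I)$, since adding an affine function to $f$ changes (1) by $O(1/d)$. We have $\theta(0)=1$ at $\gamma_0=1$, and $0<\theta(0)<1$ for every $\gamma_0>1$. For $a=1/2$, formula (3) gives $\theta(0)\approx0.78$ when $d=2n$ and $\theta(0)\approx0.55$ when $d=10n$.

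The effective dimension corresponds to $f(t)=1-\lambda/(t+\lambda)$ with $\lambda>0$. It can be estimated to a polylogarithmic additive error if and only if
$$\lambda\ge\sqrt{\gamma_0}-1 .$$
Below this level, every method has a worst-case error that grows as a power of $d$.

**Algorithm 1: Estimation of $d^{-1}\operatorname{tr}f(\mathbf\Sigma)$**

> **Input:** data $\mathbf X$, function $f$, interval $I=[a,1]$.
> 1. **Set** $L=\lceil4\ell/a^2\rceil$.
> 2. **Find** $g$ of degree at most $L$ minimizing $\|f-g\|_I+d^{-1}\|g\|_{\sqrt\gamma}$.
> 3. **Compute** $\hat\mu_1,\dots,\hat\mu_L$ from (2).
> 4. **Return** $\hat F_g$.

**Complexity analysis.** Step 2 is a convex program in $O(\log n)$ variables and does not involve the data. Forming $\mathbf S$ and its eigenvalues costs $O(n^2d)$ operations. The residues in (2) are then obtained from $\operatorname{tr}\mathbf S,\dots,\operatorname{tr}\mathbf S^L$ by manipulating power series of length $O(L)$.

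## 5. Concluding Remarks

We have shown that, for $d\ge n$, estimating a spectral functional is equivalent up to logarithms to approximating $f$ by a function of controlled size on a disc of radius $\sqrt{d/n}$. The analyticity required by random matrix estimators is thus required by every estimator. Our results do not determine the powers of the logarithm, and they assume Gaussian data with a known spectral interval. The exponent for a general $f$ when $d<n$ also remains open.

## A. Analysis of the Moment Estimators

In this appendix $0<\delta\le1/10$, and $A\lesssim B$ means $A\le\delta^{-C}B$ for an absolute constant $C$. The law of $\mathbf S$ depends only on the eigenvalues of $\mathbf\Sigma$. We may therefore write
$$\mathbf S=\frac1n\sum_{j=1}^dt_j\mathbf y_j\mathbf y_j^\top,$$
where the $\mathbf y_j$ are the columns of a standard Gaussian matrix $\mathbf Y\in\mathbb R^{n\times d}$.

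### A.1. The Marchenko–Pastur map

Following Silverstein and Choi (1995), we parametrize the argument of the resolvent by
$$\psi(\zeta)=\zeta+\frac1n\sum_j\frac{\zeta t_j}{\zeta-t_j}.$$
Let $\Omega_\delta=\{\zeta\in\mathbb C:|\zeta-1|\ge(1+\delta)\sqrt\gamma\}$. For $\rho\ge1$ and $t\in[0,1]$ we have $\rho-(1-t)\ge\rho t$. Hence, for $\zeta\in\Omega_\delta$,
$$\frac{t_j}{|\zeta-t_j|}\le\frac1{(1+\delta)\sqrt\gamma},\qquad|\zeta|\ge\delta\sqrt\gamma .\tag{4}$$
For distinct $\zeta,\zeta'\in\Omega_\delta$, it follows that
$$\Big|\frac{\psi(\zeta)-\psi(\zeta')}{\zeta-\zeta'}-1\Big|=\Big|\frac1n\sum_j\frac{t_j^2}{(\zeta-t_j)(\zeta'-t_j)}\Big|\le(1+\delta)^{-2}\le1-\delta .\tag{5}$$
Taking $\zeta'=\bar\zeta$ gives $\operatorname{Im}\psi(\zeta)\ge\delta\operatorname{Im}\zeta$ when $\operatorname{Im}\zeta>0$.

### A.2. Location of the spectrum

Set $\zeta_\pm=1\pm(1+\delta)\sqrt\gamma$ and
$$J=\Big[\psi(\zeta_-)-\frac{\delta^3\sqrt\gamma}{16},\ \psi(\zeta_+)+\frac{\delta^3\sqrt\gamma}{16}\Big].$$
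By (5), this interval has length at most $6\sqrt\gamma$. Let $\mathcal E$ be the event that it contains the spectrum of $\mathbf S$.

**Lemma A.1.** *$\mathbb P(\mathcal E^c)\le8e^{-cn\delta^6}$ for an absolute constant $c>0$.*

*Proof.* We use Gaussian comparison, as Davidson and Szarek (2001) do in the white case. Let $\mathbf u$ range over the unit sphere of $\mathbb R^n$ and $\mathbf v$ over the ellipsoid $\sum_jv_j^2/t_j\le1$. Then
$$\sqrt{n\lambda_{\max}(\mathbf S)}=\max_{\mathbf u}\max_{\mathbf v}\mathbf u^\top\mathbf Y\mathbf v,\qquad\sqrt{n\lambda_{\min}(\mathbf S)}=\min_{\mathbf u}\max_{\mathbf v}\mathbf u^\top\mathbf Y\mathbf v .$$
Let $\boldsymbol\xi\in\mathbb R^n$ and $\boldsymbol\eta\in\mathbb R^d$ be independent standard Gaussian vectors, and put $G(\mathbf u,\mathbf v)=\|\mathbf v\|\boldsymbol\xi^\top\mathbf u+\boldsymbol\eta^\top\mathbf v$. The inequalities of Slepian and Gordon (Gordon, 1985; see also Thrampoulidis et al., 2015) give, for all $x$,
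$$\mathbb P\big(\max_{\mathbf u}\max_{\mathbf v}\mathbf u^\top\mathbf Y\mathbf v>x\big)\le2\,\mathbb P\big(\max_{\mathbf u}\max_{\mathbf v}G\ge x\big),$$
$$\mathbb P\big(\min_{\mathbf u}\max_{\mathbf v}\mathbf u^\top\mathbf Y\mathbf v<x\big)\le2\,\mathbb P\big(\min_{\mathbf u}\max_{\mathbf v}G\le x\big).$$
Define
$$W(\zeta)=\frac1n\Big(\zeta\|\boldsymbol\xi\|^2+\sum_j\frac{\zeta t_j}{\zeta-t_j}\eta_j^2\Big),\qquad\text{so that }\ \mathbb EW(\zeta)=\psi(\zeta).$$

For the upper edge, the Cauchy–Schwarz inequality gives
$$G\le\Big(\|\boldsymbol\xi\|^2+\sum_j\frac{t_j\eta_j^2}{\zeta_+-t_j}\Big)^{1/2}\Big(\|\mathbf v\|^2+\sum_j\frac{\zeta_+-t_j}{t_j}v_j^2\Big)^{1/2}\le\sqrt{nW(\zeta_+)} .$$

For the lower edge, put $s=-\zeta_->0$, $\beta_j=t_j/(t_j+s)$, $A=\sum_j\beta_j\eta_j^2$ and $B=\sum_j\beta_j^2\eta_j^2$. Then $B<A$ almost surely, and $nW(\zeta_-)=s(A-\|\boldsymbol\xi\|^2)$. The vector with entries $v_j=\beta_j\eta_j\sqrt{s/(A-B)}$ lies in the ellipsoid, because $s\beta_j/t_j=1-\beta_j$. If $W(\zeta_-)>0$, then for every $\mathbf u$,
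$$G(\mathbf u,\mathbf v)\ge\sqrt{\frac s{A-B}}\,\big(A-\sqrt B\|\boldsymbol\xi\|\big)\ge\sqrt{nW(\zeta_-)} .$$
The last step uses the identity $(A-\sqrt B\|\boldsymbol\xi\|)^2-(A-B)(A-\|\boldsymbol\xi\|^2)=A(\sqrt B-\|\boldsymbol\xi\|)^2$.

We conclude that
$$\mathbb P(\lambda_{\max}>x)\le2\,\mathbb P(W(\zeta_+)\ge x),\qquad\mathbb P(\lambda_{\min}<x)\le2\,\mathbb P(W(\zeta_-)\le x),$$
the second bound being trivial for $x\le0$. Each $W(\zeta_\pm)$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $3\sqrt\gamma/n$ in absolute value, and their squares sum to at most $13\gamma/n$. Bernstein's inequality at deviation $\delta^3\sqrt\gamma/16$ finishes the proof. ∎

**Lemma A.2.** *For $\zeta\in\Omega_{2\delta}$, we have $|\zeta|\lesssim\operatorname{dist}(\psi(\zeta),J)$.*

*Proof.* We first show that the distance is at least $\delta^3\sqrt\gamma/16$. If $|\operatorname{Im}\zeta|\ge\delta^2\sqrt\gamma/8$, this follows from $|\operatorname{Im}\psi(\zeta)|\ge\delta|\operatorname{Im}\zeta|$.

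Otherwise $x=\operatorname{Re}\zeta$ lies at distance at least $\delta\sqrt\gamma/2$ from $[\zeta_-,\zeta_+]$. By (5), $\psi(x)$ lies at distance at least $\delta^2\sqrt\gamma/2$ from $[\psi(\zeta_-),\psi(\zeta_+)]$, and $|\psi(\zeta)-\psi(x)|\le\delta^2\sqrt\gamma/4$. The claim follows in this case too.

Finally, (5) gives $\delta|\zeta-\zeta_+|\le\operatorname{dist}(\psi(\zeta),J)+6\sqrt\gamma$. Since $\zeta_+\le3\sqrt\gamma$, the two bounds together prove the lemma. ∎

### A.3. Deterministic equivalent of the resolvent

Let $\Delta(\zeta)=\hat m(\psi(\zeta))-1/\zeta$. On $\mathcal E$, this function is holomorphic on $\Omega_{2\delta}$. Let $\Gamma$ be the circle $|\zeta-1|=(1+3\delta)\sqrt\gamma$, and set $D=\max_\Gamma|\Delta|$.

**Lemma A.3.** *If $n\ge\delta^{-C}$ for a large absolute constant $C$, then $\|\mathbb 1_{\mathcal E}D\|_2\lesssim1/(n\sqrt\gamma)$.*

*Proof.* We use the Poincaré inequality and Gaussian integration by parts (Pastur and Shcherbina, 2011). First take $\zeta$ in
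$$\mathcal U=\{\zeta\in\Omega_{2\delta}:\operatorname{Im}\zeta\ge|\zeta|/n\}.$$
Write $z=\psi(\zeta)$, $\mathbf Q=\mathbf Q(z)$, $\hat m=\hat m(z)$ and $m=\mathbb E\hat m$. On $\mathcal E$ we have $\|\mathbf Q\|\lesssim1/|\zeta|$ by Lemma A.2, and in all cases $\|\mathbf Q\|\le1/\operatorname{Im}z\le n/(\delta|\zeta|)$. Since $n^8e^{-cn\delta^6}\lesssim1$, Lemma A.1 gives $\mathbb E\|\mathbf Q\|^8\lesssim|\zeta|^{-8}$.

*Variance.* The gradient of $\hat m$ in $\mathbf y_j$ is $2t_jn^{-2}\mathbf Q^2\mathbf y_j$. The Gaussian Poincaré inequality, the standard bound $\mathbb E\|\mathbf S\|^2\le C\gamma^2$ and (4) yield
$$\mathbb E|\hat m-m|^2\le\frac4{n^2}\,\mathbb E\big[\|\mathbf Q\|^4\|\mathbf S\|\big]\lesssim\frac{\gamma}{n^2|\zeta|^4}\lesssim\frac1{n^2|\zeta|^2}.\tag{6}$$

*Mean.* Let $q_j=\mathbf y_j^\top\mathbf Q\mathbf y_j/n$. Integration by parts in $\mathbf y_j$ gives
$$\mathbb Eq_j=m+t_j\,\mathbb E[\hat mq_j]+\frac{t_j}{n^2}\,\mathbb E[\mathbf y_j^\top\mathbf Q^2\mathbf y_j].$$
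By (6) and $\|q_j\|_2\lesssim1/|\zeta|$, this reads
$$(1-t_jm)\,\mathbb Eq_j=m+e_j,\qquad|e_j|\lesssim\frac1{n|\zeta|^2}.$$
Put $\zeta_*=1/m$, which is not real. Substituting into the identity $zm=1+n^{-1}\sum_jt_j\mathbb Eq_j$ gives
$$\psi(\zeta)-\psi(\zeta_*)=\frac1n\sum_j\frac{t_j\zeta_*^2e_j}{\zeta_*-t_j}.\tag{7}$$

Suppose that $|\zeta_*-\zeta|\le\delta\sqrt\gamma$. Then $\zeta_*\in\Omega_\delta$ and $|\zeta_*|\le2|\zeta|$, so (4), (5) and (7) imply
$$|\zeta_*-\zeta|\lesssim\sqrt\gamma/n .\tag{8}$$
For $n\ge\delta^{-C}$, this bound is at most $\delta\sqrt\gamma/2$.

The vertical half-line above any point of $\mathcal U$ stays in $\mathcal U$, and $\zeta_*-\zeta$ is continuous along it. It tends to 0 at infinity, because $\psi(\zeta)=\zeta+\operatorname{tr}\mathbf\Sigma/n+o(1)$ and $1/m=z-\operatorname{tr}\mathbf\Sigma/n+o(1)$ there. By continuity, $|\zeta_*-\zeta|\le\delta\sqrt\gamma/2$ and (8) hold on all of $\mathcal U$. With (4) and (6), we obtain
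$$\|\Delta(\zeta)\|_2\lesssim\frac1{n\sqrt\gamma}\qquad(\zeta\in\mathcal U).$$

*Uniformity.* Let $\mathcal A$ be the annulus $1+2\delta\le|\zeta-1|/\sqrt\gamma\le1+4\delta$. If $\zeta\in\mathcal A$ and $\operatorname{Im}\zeta\ge0$, then $\zeta+4i\sqrt\gamma/n\in\mathcal U$. On $\mathcal E$ we have $|\Delta'|\le2\|\mathbf Q\|^2+|\zeta|^{-2}\lesssim1/\gamma$ throughout $\Omega_{2\delta}$. Using conjugation for the lower half-plane, we get $\|\mathbb 1_{\mathcal E}\Delta(\zeta)\|_2\lesssim1/(n\sqrt\gamma)$ on all of $\mathcal A$.

On $\mathcal E$, the mean value property on discs of radius $\delta\sqrt\gamma$ gives $D^2\le(\pi\delta^2\gamma)^{-1}\int_{\mathcal A}|\Delta|^2$. The area of $\mathcal A$ is $O(\gamma)$, so taking expectations proves the lemma. ∎

### A.4. Proof of Proposition 4.4

Put $\rho=(1+4\delta)\sqrt\gamma$, and note that $k\rho\lesssim\rho^k$. The statistic $\operatorname{tr}\mathbf S/d$ is unbiased for $d^{-1}\sum_jt_j$ and has variance at most $2\gamma/d^2$. The second term of (2) therefore contributes an error $\lesssim\rho^k/d$. This settles $k=1$, for which $h_1=0$.

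Let $k\ge2$ and $\mathcal E'=\mathcal E\cap\{D\le\delta/(18\sqrt\gamma)\}$. Lemmas A.1 and A.3 and Markov's inequality give $\mathbb P(\mathcal E'^c)\lesssim n^{-2}$. Both $\hat\mu_k$ and $\mu_k$ lie in $[0,1]$, so the complement of $\mathcal E'$ contributes $\lesssim1/n=\gamma/d\le\rho^k/d$ to the $L^2$ error.

On $\mathcal E'$, set $\hat\zeta=1/\hat m(\psi(\zeta))$ for $\zeta\in\Gamma$. Since $|\zeta|\le3\sqrt\gamma$,
$$|\hat\zeta-\zeta|=\frac{|\zeta^2\Delta|}{|1+\zeta\Delta|}\le18\gamma D\le\delta\sqrt\gamma .$$
Thus $\hat\zeta$ and $\zeta$ both lie in the disc $|t-1|\le\rho$. On its boundary, $|t|\ge4\delta\sqrt\gamma$ and $|t^2h_k(t)|\lesssim\rho^k$. By the maximum principle, $|h_k|\lesssim\rho^k/\gamma$ on the whole disc.

By Lemma A.2, enlarging $\Gamma$ deforms the curve $\psi(\Gamma)$ to infinity without meeting $J$. Hence $\psi(\Gamma)$ winds once around $J$ and can serve as the contour in (2). The residue theorem gives
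$$-\frac1{2\pi i\gamma}\oint_\Gamma H_k(\zeta)\psi'(\zeta)\,d\zeta=\frac1d\sum_jt_j^2h_k(t_j).$$
As $|\psi'|\le2$ on $\Gamma$, the error in the last term of (2) is at most
$$\frac1{2\pi\gamma}\oint_\Gamma|H_k(\hat\zeta)-H_k(\zeta)|\,|\psi'(\zeta)|\,|d\zeta|\lesssim\frac{\sqrt\gamma}{\gamma}\cdot\frac{\rho^k}\gamma\cdot\gamma D=\frac{\rho^kD}{\sqrt\gamma}.$$
By Lemma A.3, its $L^2$ norm on $\mathcal E'$ is $\lesssim\rho^k/d$. Projection onto $[0,1]$ can only reduce the error, which proves the first claim.

For the second claim, the Cauchy–Schwarz inequality gives $\sum_{k\ge1}|g_k|\rho^k\lesssim\|g\|_{(1+5\delta)\sqrt\gamma}$. Replacing $f$ by $g$ changes the functional by at most $\|f-g\|_I$. ∎

## B. Proof of the Lower Bound

Take any estimator $\hat F$ with maximal risk $R$. By clipping it to the range of $f$, we may assume that it is bounded. Let $T(\mathbf X)$ be the average of $\hat F(\mathbf X\mathbf O)$ over Haar orthogonal $\mathbf O\in\mathbb R^{d\times d}$. Then $T$ is invariant under rotations of the columns, and Jensen's inequality shows that its maximal risk is at most $R$.

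We restrict to $\mathbf\Sigma=\operatorname{diag}(\mathbf t)$ and write $\mathbb E_{\mathbf t}$ for the expectation. Set
$$p=\lceil\delta d\rceil,\qquad N=d-p+1\ge(1-\delta)d,\qquad\rho=(1-2\delta)\sqrt\gamma .$$
Throughout, $t_{p+1}=\dots=t_d=1$.

### B.1. Dependence on one eigenvalue

**Lemma B.1.** *Fix $j\le p$ and the values $t_i\in I$ for $i\ne j$. The function $\phi(t_j)=\mathbb E_{\mathbf t}T$ satisfies $K_\phi(\rho,1/d)\le2R/d$.*

*Proof.* Write $t_j=1-u$ with $0\le u\le1-a$. Consider the $n\times N$ submatrix formed by column $j$ and the last $d-p$ columns. It is independent of the other columns, and its rows are $\mathcal N(\mathbf 0,\mathbf I-u\mathbf e_1\mathbf e_1^\top)$. By the invariance of $T$, replacing $\mathbf e_1$ by a uniform unit vector $\mathbf v\in\mathbb R^N$ does not change $\phi$.

Let $\mathcal L_u$ be the likelihood ratio of this mixture with respect to $u=0$, and let $\mathbb E_0$ be the expectation at $u=0$. Then $\phi(1-u)=\mathbb E_0[T\mathcal L_u]$.

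For one observation, the likelihood ratios of $\mathcal N(\mathbf 0,\mathbf I-\mathbf A)$ and $\mathcal N(\mathbf 0,\mathbf I-\mathbf B)$ have inner product $\det(\mathbf I-\mathbf A\mathbf B)^{-1/2}$ when $\|\mathbf A\|,\|\mathbf B\|<1$. For independent uniform unit vectors, $\mathbb E(\mathbf v^\top\mathbf v')^{2k}=(1/2)_k/(N/2)_k$, where $(x)_k$ is the rising factorial. Therefore
$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=\mathbb E\big(1-uu'(\mathbf v^\top\mathbf v')^2\big)^{-n/2}=\sum_{k\ge0}c_k(uu')^k,\qquad c_k=\frac{(1/2)_k}{k!}\prod_{i=0}^{k-1}\frac{n+2i}{N+2i}.$$
Thus $\mathcal L_u\mapsto(\sqrt{c_k}\,u^k)_{k\ge0}$ extends to an isometry from the closed span of the $\mathcal L_u$ into the square-summable sequences.

The covariance at $u=0$ belongs to our class, so $\mathbb E_0(T-\phi(1))^2\le R^2$. Project $T-\phi(1)$ onto the closed span and apply the isometry. This yields a sequence $(b_k)$ with
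$$\phi(1-u)=\phi(1)+\sum_{k\ge0}b_k\sqrt{c_k}\,u^k,\qquad\sum_kb_k^2\le R^2 .$$

Let $g$ be the part of this series with $k\le\delta n$. For such $k$,
$$c_k\le\Big(\frac{(1+2\delta)n}{(1-\delta)d}\Big)^k\le\rho^{-2k},$$
so $\|g\|_\rho\le R$.

For the remaining terms, each ratio $(n+2i)/(N+2i)$ is at most $\max(1,n/N)\le(1-\delta)^{-1}$, and the first two ratios are at most $2n/d$. Hence $c_k\le(2n/d)^2(1-\delta)^{-k}$ for $k\ge2$. Since $\delta\le a$, the Cauchy–Schwarz inequality gives
$$\|\phi-g\|_I\le\frac{2nR}d\Big(\sum_{k>\delta n}(1-a)^k\Big)^{1/2}\le\frac{2nR}{d\sqrt a}\,e^{-a\delta n/2}\le\frac Rd .$$
The last step uses $\delta n\ge\sqrt n$ and $n\ge n_0$. ∎

### B.2. Proof of Proposition 4.5

The map $h\mapsto K_h:=K_h(\rho,1/d)$ is a seminorm on the continuous functions on $I$. It is bounded by $\|h\|_I$ and vanishes on constants. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ with
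$$\int f\,d\nu=K_f,\qquad\Big|\int h\,d\nu\Big|\le K_h\quad\text{for all }h .$$
It has total mass 0 and total variation at most 1. Adding the same point mass to its positive and negative parts, we write $\nu=\nu_1-\nu_0$ with probability measures $\nu_0,\nu_1$ on $I$.

For $0\le j\le p$, let $A_j$ be the average of $\mathbb E_{\mathbf t}T$ when $t_1,\dots,t_j\sim\nu_1$ and $t_{j+1},\dots,t_p\sim\nu_0$, independently. The difference $A_j-A_{j-1}$ is an average of integrals $\int\phi\,d\nu$, with $\phi$ as in Lemma B.1. Hence $|A_j-A_{j-1}|\le2R/d$, and summing gives $A_p-A_0\le2R$.

On the other hand, the bias of $T$ is at most $R$ at every $\mathbf t$, so
$$A_p-A_0\ge\frac pd\int f\,d\nu-2R\ge\delta K_f-2R .$$
It follows that $R\ge\delta K_f/4$. ∎

## C. Matching the Two Bounds

For a polynomial $g$, let $g_{\le L}$ be the sum of its terms $g_k(1-t)^k$ with $k\le L$.

**Lemma C.1.** *Let $\gamma\ge1$, $0<\tau\le1$, $\rho\ge(1-a/2)\sqrt\gamma$ and $L=\lceil4a^{-2}\log(2/\tau)/\log(2\gamma)\rceil$. Every polynomial satisfies $\|g-g_{\le L}\|_I\le\tau\|g\|_\rho$. Consequently:*

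1. *restricting (1) to degree at most $L$ at most doubles $K_f(\rho,\tau)$;*
2. *$K_f(\rho,\tau)\le K_f(\rho',\tau)\le2(\rho'/\rho)^LK_f(\rho,\tau)$ for $\rho'\ge\rho$;*
3. *$E_L(f)\le K_f(\rho,\tau)$.*

*Proof.* Put $q=(1-a)/\rho$, so that $q\le(1-a/2)/\sqrt\gamma\le(2\gamma)^{-a/2}$. On $I$ we have $|g_k(1-t)^k|\le q^k\|g\|_\rho$ for $k\ge1$, and
$$\sum_{k>L}q^k\le\frac2aq^L\le\frac2a\Big(\frac\tau2\Big)^{2/a}\le\tau .$$
The three consequences follow by replacing $g$ with $g_{\le L}$ and using $\|g_{\le L}\|_{\rho'}\le(\rho'/\rho)^L\|g\|_\rho$. ∎

**Proof of Theorem 4.3.** Take $\tau=1/d$, so that $L=\lceil4\ell/a^2\rceil$, and take $\delta=a/(10L)$. Since $L=O(\log n)$, both propositions apply for $n\ge n_0$.

Proposition 4.5 and part 2 of Lemma C.1 give the lower bound, because $(1-2\delta)^{-L}$ is bounded.

For the polynomial $g$ of Algorithm 1, Proposition 4.4 bounds the risk by
$$\|f-g\|_I+\delta^{-C}(1+5\delta)^L\,d^{-1}\|g\|_{\sqrt\gamma}.$$
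The factor $(1+5\delta)^L$ is bounded, so part 1 of Lemma C.1 gives the upper bound. ∎

**Proof of Corollary 4.7.** The lower bound follows from Proposition 4.5 with $\delta=a/10$ and part 3 of Lemma C.1.

For the upper bound, let $g$ be the best approximation of $f$ of degree $k$, so that $\|g\|_I\le2\|f\|_I$. Bernstein's bound on the growth of a polynomial away from an interval gives $|g(t)|\le\|g\|_I\,(C_1(1+|t|))^k$ on $\mathbb C$. Hence $\|g\|_{3\sqrt\gamma/2}\le2\|f\|_I(2\gamma)^{C_2k}$, where $C_1$ and $C_2$ depend only on $a$. For $k=\lfloor\ell/(2C_2)\rfloor$, this is at most $2\|f\|_I\sqrt{2d}$. Now apply Proposition 4.4 with $\delta=1/10$.

The last two statements follow because $\ell\le1+\log_2d$, and because $\ell\to\infty$ exactly when $d=n^{1+o(1)}$. ∎

## D. The Exponent in the Proportional Regime

Constants in this appendix may depend on $a$, $\gamma_0$ and $f$. Write $K(\tau)=K_f(\sqrt{\gamma_0},\tau)$ and $\|g\|=\|g\|_{\sqrt{\gamma_0}}$. Since $d/n=\gamma_0+O(1/n)$, Theorem 4.3 and Lemma C.1 show that $R_f$ and $K(1/d)$ agree up to a power of $\log d$.

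If $f$ is not constant, then $K(1)>0$, because $\|g-g(1)\|_I\le C\|g\|$. Hence
$$K(\tau)\ge\tau K(1)\ge c\tau\qquad(0<\tau\le1).\tag{9}$$

We work in the variable $w=(1-t)/\sqrt{\gamma_0}$. The disc becomes the unit disc, and $I$ becomes $[0,r]$ with $r=(1-a)/\sqrt{\gamma_0}<1$. By Taylor truncation, the infimum (1) may be taken over functions that are holomorphic near the closed disc and real on $[0,r]$.

### D.1. The harmonic measure

On $\mathbb C\setminus([0,r]\cup[1/r,\infty))$, define
$$U(w)=\frac\pi A\int_r^w\frac{dx}{\sqrt{x(x-r)(1-rx)}},\qquad A=\int_0^r\frac{dx}{\sqrt{x(r-x)(1-rx)}},$$
with the square root positive on $(r,1/r)$. The function $U$ is defined modulo $2\pi i$. Its values on the two sides of $[0,r]$ are $\pm i\vartheta(x)$, where $\vartheta$ decreases from $\pi$ to $0$ and $|\vartheta'|\ge c$.

On the unit circle, $x(x-r)(1-rx)=x^2|1-rx|^2$, so $dU$ is purely imaginary along it. Therefore
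$$\operatorname{Re}U=\Lambda\omega,\qquad\Lambda=U(1)>0 .$$
The substitution $x=u/\sqrt{\gamma_0}$ shows that $\theta(\lambda)$ in (3) is the value of $\omega$ at $t=-\lambda$, whenever this point lies in the closed disc.

The map $e^U$ sends the slit disc properly onto the annulus $1<|\cdot|<e^\Lambda$ with degree one, so it is conformal. The level sets $\Gamma_s=\{\omega=s\}$ are thus analytic Jordan curves around $[0,r]$. For $s\ge s_0>0$, their lengths are bounded and they stay away from $[0,r]$. Their distance to a point of level $s'>s$ is at least $c(s'-s)$.

Set $B_k=\cosh(kU)$. It is single-valued and equals $\cos(k\vartheta)$ on both sides of $[0,r]$. By Morera's theorem, it is holomorphic near the closed unit disc. There it satisfies
$$\sinh(k\Lambda\omega)\le|B_k|\le e^{k\Lambda\omega}.\tag{10}$$
Its zeros in the closed disc are $k$ simple zeros $w_1,\dots,w_k\in(0,r)$, and $|B_k'(w_j)|=k|\vartheta'(w_j)|\ge ck$. Below we take $k=\lceil\Lambda^{-1}\log(1/\tau)\rceil$ with $\tau$ small.

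### D.2. Proof of Theorem 4.6

Suppose that $f$ is holomorphic near $\{\omega\le s\}$, where $s_0\le s<1$, and let $M=\max_{\Gamma_s}|f|$. Define
$$g(w)=\frac1{2\pi i}\oint_{\Gamma_s}f(\xi)\,\frac{B_k(\xi)-B_k(w)}{(\xi-w)B_k(\xi)}\,d\xi .$$
This function is holomorphic near the closed disc, and it is real on $[0,r]$ by symmetry. For $w\in[0,r]$, Cauchy's formula and (10) give
$$|f(w)-g(w)|=\Big|\frac1{2\pi i}\oint_{\Gamma_s}\frac{f(\xi)B_k(w)}{(\xi-w)B_k(\xi)}\,d\xi\Big|\le CMe^{-k\Lambda s}.$$
On the unit circle, (10) gives $|g|\le CM(1-s)^{-1}e^{k\Lambda(1-s)}$. Thus, with $C$ depending also on $s_0$,
$$K(\tau)\le\frac{CM}{1-s}\,\tau^s .\tag{11}$$

Conversely, suppose that $K(\tau)=O(\tau^s)$ for some $s\in(0,1]$. By Lemma C.1 with $\tau=e^{-j}$, there are polynomials $P_j$ of degree $O(j)$ such that
$$\|f-P_j\|_I\le Ce^{-js},\qquad\|P_j\|\le Ce^{j(1-s)}.$$
Their constant terms are bounded, so $|P_j|\le C\sqrt j\,e^{j(1-s)}$ on the disc. The maximum principle for the subharmonic function $\log|P_{j+1}-P_j|-j\omega$ on the slit disc gives
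$$|P_{j+1}-P_j|\le C\sqrt j\,e^{j(\omega-s)}.$$
Hence $P_j$ converges locally uniformly on $\{\omega<s\}$, and the limit extends $f$.

We have shown that $\omega_f=\sup\{s\in[0,1]:K(\tau)=O(\tau^s)\}$. Together with (9) and the monotonicity of $K$, this proves the theorem. ∎

### D.3. Proof of Corollary 4.8

Write $\theta=\theta(\lambda)$ and $w_0=(1+\lambda)/\sqrt{\gamma_0}>r$. The function $f$ is holomorphic off $[w_0,\infty)$. Since $\omega$ increases on $[r,1]$, it is holomorphic on $\{\omega<\theta\}$.

*Upper bound.* Apply (11) with $s=\theta-1/\log(1/\tau)$. Both $M$ and $(1-s)^{-1}$ are $O(\log(1/\tau))$, so
$$K(\tau)\le C\tau^\theta\log^2(1/\tau).$$

*Lower bound.* If $\theta=1$, use (9). Otherwise $w_0<1$, and we consider the linear functional
$$\mathcal D(h)=\sum_{j=1}^k\frac{h(w_j)}{B_k'(w_j)},\qquad|\mathcal D(h)|\le C\|h\|_I .$$
For a polynomial $g$, the residue theorem and (10) give
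$$|\mathcal D(g)|=\Big|\frac1{2\pi i}\oint_{|w|=1}\frac g{B_k}\,dw\Big|\le C\tau\big(|g_0|+\|g\|\big).$$
Since $|g_0|\le\|f\|_I+\|f-g\|_I$, optimizing over $g$ yields
$$|\mathcal D(f)|\le CK(\tau)+C\tau .\tag{12}$$

Now apply the residue theorem to $f/B_k$ in the unit disc, cut along $[w_0,1]$ when $w_0$ is a branch point. The circle contributes $O(\tau)$. If $\varphi(x)=1/x$, the pole contributes a fixed nonzero multiple of $1/B_k(w_0)$. In the other cases, the jump across the cut contributes a fixed nonzero multiple of
$$\int_{w_0}^1\frac{(x-w_0)^\beta}{B_k(x)}\,dx,$$
where $\beta=0$, $1$ and $1/2$ for $\log x$, $x\log x$ and $\sqrt x$, respectively.

On $[w_0,1]$ we have $B_k=\cosh(k\Lambda\omega)>0$, and $B_k\le C\tau^{-\theta}$ on $[w_0,w_0+1/k]$. In all four cases, therefore,
$$|\mathcal D(f)|\ge ck^{-2}\tau^\theta-C\tau .$$
Since $\theta<1$, comparison with (12) gives $K(\tau)\ge c\tau^\theta/\log^2(1/\tau)$ for small $\tau$. Taking $\tau=1/d$ completes the proof. ∎
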